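# Information Elicitation from Rowdier Crowds: Sharp Thresholds and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many colluding adversaries a multi-task peer prediction mechanism can withstand, and how fast their effect on payments can vanish with $m$ tasks. Schoenebeck, Yu, and Zhang gave asymptotically informed truthful mechanisms for an adversarial fraction $\alpha<1/900$ under symmetric priors, and for a prior-dependent fraction of at most $1/2700$ in the symmetric Dawid–Skene model.

For symmetric priors we tolerate every $\alpha<1/2$ with error $O(\alpha/\sqrt m+\log m/m)$, and we cover asymmetric strategy profiles. In the symmetric Dawid–Skene model we tolerate every $\alpha<1$ with error $O(1/m+1/n)$ for $n$ agents, with no identifiability assumption. Both mechanisms are minimal, detail free, and run in polynomial time. Lower bounds show that the threshold $1/2$ and the rates $\alpha/\sqrt m$ and $1/m$ are optimal.

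**KEYWORDS:** information elicitation, peer prediction, adversarial majority, robust algorithms

## 1 INTRODUCTION

A requester who cannot check crowdsourced answers can still reward workers by comparing their reports with one another. This approach, peer prediction, makes each worker's pay depend on the rest of the crowd. A group that cares more about sabotage than money can exploit that dependence to make careful work unprofitable for everyone else.

Schoenebeck, Yu, and Zhang [15] modeled this threat as a *rowdy crowd*, in which an $\alpha$ fraction of the agents is adversarial and the others maximize their pay. They require truth-telling under the worst attack to earn, up to an error $\epsilon$, as much as any strategy profile under any attack. Their mechanisms first learn the prior robustly, so they inherit the limits of the learner. In particular, once adversaries are a majority, they can impersonate a crowd with a different prior, and the true prior cannot be identified.

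**Our Contributions.** We pay agents without identifying the prior. The table summarizes the results, suppressing dependence on the alphabet size, the distance of $\alpha$ from its threshold, and, in the second row, the smallest signal probability.

| Priors | Previous guarantee [15] | Our guarantee | Our lower bound |
|---|---|---|---|
| Symmetric | $\alpha<1/900$; symmetric profiles only; $m\gtrsim\alpha^2/\epsilon^4$ | $\alpha<1/2$; all profiles; $\epsilon=O(\alpha/\sqrt m+\log m/m)$ | $1/2$ is sharp; $\epsilon=\Omega(\alpha/\sqrt m)$ |
| Symmetric Dawid–Skene | $\alpha<\min\{1/2700,\gamma_{DS}\}$; nonsingular models | every $\alpha<1$; any latent space; $\epsilon=O(1/m+1/n)$ | $\epsilon=\Omega(1/m)$ |
| Arbitrary | $\epsilon=O(\alpha)$ as $m\to\infty$ | | $\epsilon=\Omega(\alpha)$ |

Here $\gamma_{DS}$ depends on the prior and can be arbitrarily small. The lower bounds concern large crowds and mechanisms that pay a nonvanishing premium for effort (Sect. 7).

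Theorem 5.1 strengthens Theorem 5.3 of [15], whose analysis leaves open the existence of better-paid asymmetric equilibria. Theorem 6.2 strengthens their Theorem 6.2 and also covers heterogeneous agents.

### 1.1 Related Work

Multi-task peer prediction began with Dasgupta and Ghosh [4]. Shnayder et al. [16] defined informed truthfulness. Paying an $f$-mutual information is due to Kong and Schoenebeck [11], and Schoenebeck and Yu [14] developed estimators of it with one-sided error. Exact guarantees from finitely many tasks are studied in [1, 9, 10]. These guarantees do not compare payments across attacks.

The closest work is [15], whose model and reduction we use. Liu and Wei [12] and Zhao et al. [20] preserve truthful incentives against a limited fraction of malicious peers, in federated learning and blockchain verification respectively. Steinhardt et al. [17] handle adversarial majorities with the help of the requester's own ratings. We use no verification.

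Better batch learners, such as that of Jain and Orlitsky [8], can replace the Qiao–Valiant learner [13] in [15], but they still need an honest majority. We instead draw on list-decodable learning [2]. The filter in Mechanism 2 adapts the SIFT algorithm of Diakonikolas et al. [6]. Our addition is a payment that turns its undecoded subspace into an incentive guarantee. Trimmed means and medians of three are standard tools (see, e.g., [7] for the latter). Our lower bounds chain together the standard indistinguishability argument for contaminated samples [3, 13].

## 2 MODEL

Each of $n$ agents answers the same $m\ge2$ tasks. Signals lie in a set $\mathcal X$ of size $C$. The signal profiles of different tasks are i.i.d. from an unknown prior $P$ in a class $\mathcal P$. We write $X_{i,s}$ and $\hat X_{i,s}$ for agent $i$'s signal and report on task $s$, and drop $s$ for a generic task. The other agents are her *peers*. All payments lie in $[-1,1]$.

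### 2.1 Model for Rowdy Crowds

An unknown set $\mathcal A$ of $t=\alpha n$ agents is adversarial. Its strategy $\sigma_{\mathcal A}$ is any randomized map from all its members' signals to all their reports. The mechanism knows $t$. An upper bound suffices, since adversaries can imitate rational agents.

Each agent $i$ in the rational set $\mathcal R=[n]\setminus\mathcal A$ applies a strategy $\sigma_i:\mathcal X\to\Delta\mathcal X$ independently to each task. Truth-telling is denoted $\tau$. A strategy is *uninformed* if it ignores the signal. Agent $i$'s expected payment is $u_i(\sigma_{\mathcal R},\sigma_{\mathcal A})$.

### 2.2 Mechanism Design

**Definition 2.1 ([15]).** A mechanism is *$\epsilon$-informed truthful* on $\mathcal P$ if, for all $P\in\mathcal P$, all $\mathcal A$, all $i\in\mathcal R$, and all $\sigma_{\mathcal A},\sigma'_{\mathcal A}$:

1. truth-telling is an $\epsilon$-Bayesian Nash equilibrium;
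2. $u_i(\tau_{\mathcal R},\sigma_{\mathcal A})\ge u_i(\sigma_{\mathcal R},\sigma'_{\mathcal A})-\epsilon$ for every profile $\sigma_{\mathcal R}$;
3. $u_i(\tau_{\mathcal R},\sigma_{\mathcal A})>u_i(\sigma_{\mathcal R},\sigma'_{\mathcal A})$ for every uninformed profile $\sigma_{\mathcal R}$.

It is *asymptotically informed truthful* if, for each prior and each $\epsilon>0$, this holds once $n$ and $m$ are large. As in [15], the asymptotic notion assumes $\|P_{X_i,X_j}-P_{X_i}P_{X_j}\|_{\rm TV}\ge\rho$ for some fixed $\rho>0$ and all $i\neq j$.

## 3 PRELIMINARY: INFORMATION AND CONCENTRATION

For convex $f$ with $f(1)=0$, the $f$-mutual information of $U$ and $V$ is $\mathbb E_{P_UP_V}[f(dP_{U,V}/d(P_UP_V))]$. It vanishes under independence. By the data-processing inequality (DPI), garbling either variable cannot increase it.

We write $\chi^2(U;V)$ for the case $f(r)=(r-1)^2$. The case $f(r)=(r-1)^2/(2r+2)$ gives
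$$J(U;V)=\frac12\sum_{x,y}\frac{(P_{U,V}(x,y)-P_U(x)P_V(y))^2}{P_{U,V}(x,y)+P_U(x)P_V(y)}\in[0,1],$$
with $0/0=0$. We also write $J(Q)$ when $(U,V)\sim Q$. By Cauchy–Schwarz, both measures are at least $\|P_{U,V}-P_UP_V\|_{\rm TV}^2$.

Besides standard concentration inequalities, we use one external theorem.

**Theorem 3.1 (Zhai [19, Theorem 1.1]).** Let $V_1,\dots,V_m\in\mathbb R^d$ be i.i.d. and centered, with $\|V_s\|\le b$. The Wasserstein-2 distance between $m^{-1/2}\sum_sV_s$ and the centered Gaussian with the same covariance is at most $5\sqrt d\,b(1+\log m)/\sqrt m$.

In theorems and lemmas, $O(\cdot)$ hides only absolute constants.

## 4 META ALGORITHM

We use a quantitative form of the reduction in [15, Theorem 4.2]. Let $I_i(\sigma)$ be an $f$-mutual information between $\sigma(X_i)$ and a reference variable determined by the prior.

**Definition 4.1.** A mechanism *tracks $I$ with error $\epsilon$* if, for all $\mathcal A$, $i\in\mathcal R$, $\sigma_{\mathcal R}$, and $\sigma_{\mathcal A}$,
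$$u_i(\tau_{\mathcal R},\sigma_{\mathcal A})\ge I_i(\tau)-\epsilon/2,\qquad u_i(\sigma_{\mathcal R},\sigma_{\mathcal A})\le I_i(\sigma_i)+\epsilon/2.$$

**Proposition 4.2.** Such a mechanism satisfies
$$u_i(\tau_{\mathcal R},\sigma_{\mathcal A})-u_i(\sigma_{\mathcal R},\sigma'_{\mathcal A})\ge I_i(\tau)-I_i(\sigma_i)-\epsilon.\tag{1}$$
It is $\epsilon$-informed truthful whenever $I_i(\tau)>\epsilon$ for all $i$.

*Proof.* Subtracting the two bounds gives (1). DPI then gives condition 2, which implies condition 1. Condition 3 holds because $I_i(\sigma_i)=0$ for uninformed $\sigma_i$. ∎

Inequality (1) is stronger than informed truthfulness: an agent is charged for any information she destroys, even if she destroys only part of it.

## 5 PEER PREDICTION IN THE GENERAL SETTING

A prior is *symmetric* if every pair of distinct agents has the same joint signal distribution $Q$. No ground truth is assumed. Set $I_i(\sigma)=J(\sigma(U);V)$, where $(U,V)\sim Q$.

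> **MECHANISM 1: Trimmed medians, for agent $i$**
>
> 1. For each of the $N=n-1$ peers $j$, let $T_j=J(\hat Q_j)$, where $\hat Q_j$ is the empirical distribution of $(\hat X_{i,s},\hat X_{j,s})_{s\in[m]}$.
> 2. For each of the $N^3$ ordered triples of peers, with repetition allowed, compute the median of the three scores.
> 3. Let $B=3t^2N-2t^3$. Discard the $B$ largest and the $B$ smallest medians, and pay the average of the rest.

**Theorem 5.1.** Suppose $a=t/(n-1)<1/2$. On every symmetric prior, Mechanism 1 tracks $I$ with error
$$\epsilon=O\!\left(\frac1{1-2a}\left(\frac a{\sqrt m}+\frac{C^2+\log m}m\right)\right).$$
This holds even if the adversary sees all signals and all rational reports. In particular, the mechanism is asymptotically informed truthful for every $\alpha<1/2$.

The crowd need not grow as $\epsilon\to0$. For fixed $C$ and $a$ bounded away from $1/2$, it suffices to have $O(\alpha^2\epsilon^{-2}+\epsilon^{-1}\log(1/\epsilon))$ tasks. The bound in [15, Corollary B.4] calls for at least order $\epsilon^{-2}$ agents and $\alpha^2\epsilon^{-4}+\epsilon^{-2}\log(1/\epsilon)$ tasks.

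The proof is in Appendix A, and we outline it here. Rational scores fluctuate by $O(1/\sqrt m)$ and may be strongly dependent. With second moments alone, trimming a fraction $b$ of such values costs $O(\sqrt{b/m})$. Taking medians first lowers the corrupted fraction from $a$ to at most $3a^2$, which makes this cost $O(a/\sqrt m)$. The medians add little bias, because three rational scores have nearly Gaussian, and hence nearly symmetric, fluctuations.

## 6 PEER PREDICTION ON DAWID AND SKENE MODEL

### 6.1 Crowdsourcing with an Adversarial Majority

In a *Dawid–Skene (DS) prior* [5], each task has a latent label $Y$, and the signals are independent given $Y$. We allow any label space. Write
$$\gamma_{j,x}(y)=\Pr[X_j=x\mid Y=y].$$
The model is *symmetric* if $\gamma_{j,x}$ does not depend on $j$. Let $p_{\min}$ be the smallest nonzero value of $\Pr[X_j=x]$.

A rational agent has $h=n-1-t$ rational peers, a fraction $\beta=h/(n-1)$ of all her peers. We assume $h\ge1$. The next condition says that any sizable group of peers can reproduce her conditional signal distribution.

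**Definition 6.1.** A DS prior is *$(d,\Lambda)$-redundant* if the functions $\gamma_{j,x}$ span a space of dimension at most $d$ and the following holds. For every $i$, $x$, and $H\subseteq[n]\setminus\{i\}$ with $|H|\ge h/2$, there are coefficients $c$ with
$$\gamma_{i,x}=\sum_{j\in H}\sum_{x'}c_{j,x'}\gamma_{j,x'},\qquad\|c\|^2\le\Lambda/|H|.$$

Every symmetric DS prior is $(C,1)$-redundant, by averaging over $H$. For a heterogeneous example, take $L$ labels and confusion matrices $\Gamma_j\in\mathbb R^{L\times C}$ with $\sum_{j\in H}\Gamma_j\Gamma_j^\top\succeq\kappa|H|\,\mathrm{Id}$ for all such $H$. The minimum-norm coefficients show that this prior is $(L,L/\kappa)$-redundant.

Set $I_i(\sigma)=\chi^2(\sigma(X_i);Y)/(C+1)$.

**Theorem 6.2.** On every $(d,\Lambda)$-redundant prior, Mechanism 2 tracks $I$ with error
$$\epsilon=O\!\left(\frac1{\beta\,p_{\min}}\left(\frac{d+\Lambda C}m+\frac\Lambda h\right)\right).$$

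**Corollary 6.3.** On the symmetric DS model, Mechanism 2 with $d=C$ is asymptotically informed truthful for every $\alpha<1$. Its error is $O\big((C/m+1/h)/(\beta p_{\min})\big)$.

The corollary follows from Proposition 4.2, since $\chi^2(X_i;Y)\ge\chi^2(X_i;X_j)\ge\rho^2$. The bound involves neither the number of labels nor their separation. It even allows $\alpha\to1$, provided $h/\sqrt n\to\infty$ and $mh/n\to\infty$.

### 6.2 Mechanism details

The mechanism computes a low-dimensional subspace of $\mathbb R^m$ from the peers' reports. It then measures how much of agent $i$'s report lies in that subspace.

> **MECHANISM 2: Subspace agreement, for agent $i$**
>
> 1. Set $k=\lceil8d/\beta\rceil$ and $\lambda=128(m+hC)/\beta$. For each peer $j$, set $w_j=1$ and define the $m\times C$ matrix $Z_j(s,x)=\mathbf 1[\hat X_{j,s}=x]$.
> 2. While $G=\sum_{j\ne i}w_jZ_jZ_j^\top$ has at least $k$ eigenvalues above $\lambda$:
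>    - let $K=\sum_{l\le k}e_le_l^\top/\lambda_l$, where $(\lambda_l,e_l)$ are the top $k$ orthonormal eigenpairs of $G$;
>    - let $\ell_j=\operatorname{tr}(Z_j^\top KZ_j)$ and $\ell_{\max}=\max_{j:w_j>0}\ell_j$;
>    - replace each $w_j$ by $w_j(1-\ell_j/\ell_{\max})$.
> 3. Let $M$ be the orthogonal projection onto the eigenvectors of $G$ with eigenvalue above $\lambda$.
> 4. With $z^x=(\mathbf 1[\hat X_{i,s}=x])_{s\in[m]}$, pay
> $$\frac{\sum_xR_M(z^x)-1}{C+1},\qquad\text{where } R_M(z)=\frac{\sum_{s\ne s'}M_{ss'}z_sz_{s'}}{\|z\|^2}\text{ and } R_M(0)=0.$$

Each round sets a positive weight to zero, so there are fewer than $n$ rounds. The matrix $M-\operatorname{diag}M$ has norm at most one, so the payment lies in $[-1,1]$.

The proof, in Appendix B, has two parts. First, no subspace computed from the peers can raise the expected payment above $I_i(\sigma_i)$. Second, under truth-telling, the subspace nearly contains the vectors $(\gamma_{i,x}(Y_s))_{s\in[m]}$. The adversary may add false directions, but each costs only $O(1/(mp_{\min}))$. The mechanism therefore never has to decide which directions are real.

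**Remark.** Fewer agents suffice if tasks are plentiful. Fix a symmetric DS prior with finitely many labels. Let $M$ instead average over tasks on which the peers' report profiles coincide, so that its rank is at most $C^{n-1}$. By Hoeffding's inequality, $h$ truthful reports determine $\gamma_{i,x}(Y_s)$ except with probability $O(e^{-ch})$, for a prior-dependent $c>0$. The resulting vector of estimates lies in the range of $M$. Lemma B.1 then gives error $O(C^n/m+e^{-ch})$ for this prior. Thus $O(\log(1/\epsilon))$ agents and $\mathrm{poly}(1/\epsilon)$ tasks suffice for every fixed $\alpha<1$.

## 7 LOWER BOUNDS

Scaling down all payments shrinks $\epsilon$ for free. A lower bound must therefore compare $\epsilon$ with the reward for effort.

Let $\mathcal X=\{\pm1\}$. Let $P_\theta$ be the symmetric DS prior with a uniform label $Y\in\{\pm1\}$ and $\mathbb E[X_j\mid Y]=\theta Y$. Fix an agent $i$, and let $V(P)$ be her expected payment when all $n$ agents report truthfully under $P$. If everyone replaces each signal by a fair coin with probability $1/2$, then $P_\theta$ becomes $P_{\theta/2}$. The *effort premium* is
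$$\Delta=V(P_\theta)-V(P_{\theta/2}).$$

Uniform signs with correlation $q$ have $J=q^2/(4-q^2)$ and $\chi^2=q^2$. By (1), Mechanism 1 has $\Delta\ge3\theta^4/16-\epsilon$ and Mechanism 2 has $\Delta\ge\theta^2/4-\epsilon$.

Call a binary prior *informative* if each signal is uniform and $\mathbb E[X_jX_l]\ge\theta^2/4$ for all $j\ne l$.

**Theorem 7.1.** Let $0<\theta\le1/4$, $15\le t\le n-1$, and $\eta=e^{-t/6}+me^{-t\theta^2/8}$. Suppose a mechanism satisfies condition 2 of Definition 2.1 on $\mathcal P$.

- **(a)** If $\mathcal P$ contains all informative, possibly heterogeneous, DS priors with four labels, then $\epsilon\ge\Delta/\lceil1/\alpha\rceil$.
- **(b)** If $\mathcal P$ contains all informative symmetric priors and $2t\ge n-1$, then $\epsilon\ge\Delta/2$.
- **(c)** If $\mathcal P$ contains all informative symmetric priors, then $\epsilon\ge\alpha\Delta/(26\sqrt m)-4\eta$.
- **(d)** If $\theta\le\alpha/8$ and $\mathcal P\supseteq\{P_r:\theta/2\le r\le\theta\}$, then $\epsilon\ge\Delta/(m+26\sqrt m/\alpha)-4\eta$.

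Part (a) shows that the $O(\alpha)$ error of the naive mechanism in [15] is optimal for arbitrary priors. It also shows that Theorem 6.2 needs some assumption beyond conditional independence. Part (b) shows that the condition $2t<n-1$ in Theorem 5.1 is exact.

For large crowds $\eta$ is negligible. Part (c) then matches Theorem 5.1 in both $\alpha$ and $m$, when $\alpha\ge\log m/\sqrt m$ is bounded away from $1/2$. Part (d) matches Corollary 6.3 for fixed $\alpha$ and $n\ge m$.

The proof, in Appendix C, joins $P_\theta$ to $P_{\theta/2}$ by a chain of steps that an adversary can simulate. Each step changes the payment by about $\epsilon$ at most. All these adversaries use only their own signals.

## 8 CONCLUSION AND FUTURE WORK

Pairwise symmetry allows any adversarial minority, and the symmetric DS model allows any adversarial fraction below one. The optimal errors in large crowds decay as $1/\sqrt m$ and $1/m$, respectively.

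We have not shown that Theorem 6.2 is optimal in $h$, $\beta$, or $p_{\min}$. Appendix C.4 of [15] also states a prior-dependent polylogarithmic task bound for $\alpha$ below that paper's threshold. We do not improve that bound in its regime, and Theorem 7.1(d) shows that it cannot extend to $\alpha\ge8\theta$. Extending our guarantees to task-dependent rational strategies is another open direction.

## REFERENCES

[1] A. Aznag, R. Bowers, R. Cummings, J. Hartline, M. vonAllmen, and B. Waggoner. 2026. Sample Complexity of Peer Prediction. arXiv:2608.16838.

[2] M. Charikar, J. Steinhardt, and G. Valiant. 2017. Learning from Untrusted Data. In *STOC*.

[3] M. Chen, C. Gao, and Z. Ren. 2018. Robust Covariance and Scatter Matrix Estimation under Huber's Contamination Model. *Annals of Statistics* 46.

[4] A. Dasgupta and A. Ghosh. 2013. Crowdsourced Judgement Elicitation with Endogenous Proficiency. In *WWW*.

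[5] A. P. Dawid and A. M. Skene. 1979. Maximum Likelihood Estimation of Observer Error-Rates Using the EM Algorithm. *Applied Statistics* 28.

[6] I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, and K. Tian. 2021. List-Decodable Mean Estimation in Nearly-PCA Time. In *NeurIPS*. arXiv:2011.09973.

[7] B. Haeupler, M. Kaufmann, R. R. Ravi, and U. Schaller. 2025. Adversarially-Robust Gossip Algorithms for Approximate Quantile and Mean Computations. arXiv:2502.15320.

[8] A. Jain and A. Orlitsky. 2020. Optimal Robust Learning of Discrete Distributions from Batches. In *ICML*.

[9] Y. Kong. 2020. Dominantly Truthful Multi-task Peer Prediction with a Constant Number of Tasks. In *SODA*.

[10] Y. Kong. 2026. Limits of Finite-Sample Dependence Measures under Data Processing Inequality. arXiv:2606.14225.

[11] Y. Kong and G. Schoenebeck. 2019. An Information Theoretic Framework for Designing Information Elicitation Mechanisms That Reward Truth-telling. *ACM TEAC* 7.

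[12] Y. Liu and J. Wei. 2020. Incentives for Federated Learning: A Hypothesis Elicitation Approach. arXiv:2007.10596.

[13] M. Qiao and G. Valiant. 2018. Learning Discrete Distributions from Untrusted Batches. In *ITCS*.

[14] G. Schoenebeck and F.-Y. Yu. 2021. Learning and Strongly Truthful Multi-Task Peer Prediction: A Variational Approach. In *ITCS*.

[15] G. Schoenebeck, F.-Y. Yu, and Y. Zhang. 2021. Information Elicitation from Rowdy Crowds. In *WWW*.

[16] V. Shnayder, A. Agarwal, R. Frongillo, and D. C. Parkes. 2016. Informed Truthfulness in Multi-Task Peer Prediction. In *EC*.

[17] J. Steinhardt, G. Valiant, and M. Charikar. 2016. Avoiding Imposters and Delinquents: Adversarial Crowdsourcing and Peer Prediction. In *NeurIPS*.

[18] R. Vershynin. 2018. *High-Dimensional Probability*. Cambridge University Press.

[19] A. Zhai. 2018. A High-Dimensional CLT in $W_2$ Distance with Near Optimal Convergence Rate. *Probability Theory and Related Fields* 170. arXiv:1602.05565.

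[20] Z. Zhao, X. Chen, and Y. Zhou. 2024. It Takes Two: A Peer-Prediction Solution for Blockchain Verifier's Dilemma. arXiv:2406.01794.

## A PROOF OF THEOREM 5.1

We first show that each score is nearly linear in the data, and then analyze the trimming.

### A.1 Linearize the scores

**Lemma A.1.** Let $\hat Q$ be the empirical distribution of $m$ i.i.d. samples $(U_s,V_s)$ from any distribution $Q$ on $\mathcal X^2$. There is a function $g$ with $|g|\le9$ and $\mathbb E_Qg=0$ such that
$$J(\hat Q)=J(Q)+\frac1m\sum_sg(U_s,V_s)+\delta,\qquad\mathbb E|\delta|=O(C^2/m).$$

*Proof.* Let $Q_1,Q_2$ be the marginals of $Q$. Fix a cell $(x,y)$ and put $q=Q(x,y)$, $r=Q_1(x)Q_2(y)$, and $S=q+r$. Hats denote empirical versions. A cell with $S=0$ contributes zero almost surely, so assume $S>0$.

Set $\kappa=(q-r)/S\in[-1,1]$ and $D=\hat q-\hat r-\kappa\hat S$. Expanding the square gives
$$\frac{(\hat q-\hat r)^2}{2\hat S}-\frac{(q-r)^2}{2S}=\Big(\kappa-\frac{\kappa^2}2\Big)(\hat q-q)-\Big(\kappa+\frac{\kappa^2}2\Big)(\hat r-r)+\frac{D^2}{2\hat S}.\tag{2}$$

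Let $b=|\hat q-q|+|\hat r-r|$. Then $|D|\le2b$ and $|D|\le2\hat S$. If $\hat S\ge S/2$, the last term of (2) is at most $4b^2/S$. Otherwise $b>S/2$, and that term is at most $2\hat S\le S\le4b^2/S$.

We have $\mathbb E(\hat q-q)^2\le q/m$. Also $\hat r=(1-1/m)\tilde r+\hat q/m$, where $\tilde r$ is the average of $\mathbf 1[U_s=x]\mathbf 1[V_{s'}=y]$ over $s\ne s'$. This is an order-two U-statistic whose kernel lies in $[0,1]$ and has mean $r$, so its variance is at most $2r/m$. Since $\mathbb E(\hat q-r)^2\le S$, we obtain $\mathbb Eb^2=O(S/m)$. The last term of (2) thus has expectation $O(1/m)$.

Finally, $\hat r-r$ equals
$$Q_2(y)\big(\hat Q_1(x)-Q_1(x)\big)+Q_1(x)\big(\hat Q_2(y)-Q_2(y)\big)$$
plus the product of the two marginal errors. That product has expected absolute value at most $1/(4m)$.

Now sum over cells. The two coefficients in (2) have absolute value at most $3/2$. The linear terms therefore form the centered empirical average of a function bounded by $9/2$. Centering that function gives $g$. ∎

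### A.2 Trim the medians

Fix $i\in\mathcal R$ and all strategies. For each rational peer $j$, Lemma A.1 gives $T_j=J_j+\xi_j+\delta_j$, where $\xi_j$ is the linear term and
$$\mathbb E\xi_j^2\le81/m,\qquad \mathbb E|\delta_j|=O(C^2/m).$$
By DPI, $J_j=J(\sigma_i(X_i);\sigma_j(X_j))\le I_i(\sigma_i)$, with equality under truth-telling.

For any three rational peers, $(\xi_j,\xi_{j'},\xi_{j''})$ is an average of $m$ i.i.d. bounded centered vectors. The median is odd and 1-Lipschitz, so it has mean zero under any centered Gaussian. Theorem 3.1 gives
$$|\mathbb E\operatorname{med}(\xi_j,\xi_{j'},\xi_{j''})|=O(\log m/m).\tag{3}$$

Call a triple *good* if at most one of its three entries is adversarial. Exactly $B=(3a^2-2a^3)N^3$ triples are not good. Since $a<1/2$, we have $B\le aN^3$.

For a good triple $\pi$, let $\delta_\pi$ be the sum of $|\delta_j|$ over its rational entries. If all its entries are rational, let $\zeta_\pi$ be the median of their $\xi_j$. Otherwise let $\zeta_\pi$ be the sum of $|\xi_j|$ over the two rational entries. In the second case the median score lies between the two rational scores. In both cases, therefore, the median score is at most $I_i(\sigma_i)+\zeta_\pi+\delta_\pi$, and $\mathbb E\zeta_\pi^2=O(1/m)$.

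The $(B+l)$-th largest of all medians is at most the $l$-th largest good median. So the payment $\mathcal L_i$ is at most the average of the good medians after the $B$ smallest of them are removed. Applying Cauchy–Schwarz to the removed terms gives
$$(N^3-2B)\big(\mathcal L_i-I_i(\sigma_i)\big)\le\sum_{\pi\text{ good}}(\zeta_\pi+\delta_\pi)+\Big(B\sum_{\pi\text{ good}}\zeta_\pi^2\Big)^{1/2}.$$

The right side does not involve adversarial reports. At most $3aN^3$ good triples have an adversarial entry, and $B\le3a^2N^3$. By (3) and Jensen's inequality, the right side has expectation at most
$$N^3\cdot O\!\left(\frac a{\sqrt m}+\frac{C^2+\log m}m\right).$$
Dividing by $N^3-2B\ge(1-2a)N^3$ proves the upper bound in Definition 4.1.

Under truth-telling, $J_j=I_i(\tau)$ for every rational peer. The same argument applied to the scores $-T_j$ proves the lower bound. The asymptotic claim follows from Proposition 4.2 and $I_i(\tau)\ge\rho^2$. ∎

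## B PROOF OF THEOREM 6.2

Lemma B.1 computes the payment for any subspace, and Lemma B.2 shows that the filter finds a good one. Write $\mathbf Y=(Y_1,\dots,Y_m)$ for the labels.

### B.1 Compute the payment

**Lemma B.1.** Let $\gamma$ take values in $[0,1]$, with $p=\mathbb E\gamma(Y)>0$, and let $\mu_s=\gamma(Y_s)$. Let $M$ be a random orthogonal projection of rank at most $k$, where $k\ge1$. Suppose that, given $(\mathbf Y,M)$, the entries of $z$ are independent Bernoulli$(\mu_s)$ variables. Then
$$0\le\frac{\mathbb E\gamma^2}p-\mathbb ER_M(z)\le O\!\left(\frac{k+\mathbb E\|(\mathrm{Id}-M)\mu\|^2}{mp}\right).$$

*Proof.* Condition on $(\mathbf Y,M)$. For $u\in(0,1]$, define
$$g_s=\mathbb E\,u^{z_s}=1-(1-u)\mu_s,\qquad F=\prod_sg_s,\qquad F_s=F/g_s,\qquad v_s=\mu_s/g_s.$$
The identity $1/l=\int_0^1u^{l-1}du$ gives, for $s\ne s'$,
$$\mathbb E\big[z_sz_{s'}/\|z\|^2\big]=\int_0^1uFv_sv_{s'}\,du.$$
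Hence the conditional expectation of $R_M(z)$ is $A_0-A_1$, where
$$A_0=\int_0^1uF\|v\|^2du,\qquad A_1=\int_0^1uF\Big(\|(\mathrm{Id}-M)v\|^2+\sum_sM_{ss}v_s^2\Big)du.$$
Because $u\le g_s\le1$,
$$u\mu_s^2F_s\le uFv_s^2\le\mu_s^2F_s.\tag{4}$$
In particular, $A_0\le\int_0^1\sum_s\mu_sF_s\,du=\int_0^1F'(u)\,du\le1$ and $0\le A_1\le2A_0\le2$.

*The main term.* The labels are independent, so averaging over them gives $\mathbb E[\mu_s^2F_s]=\mathbb E\gamma^2\cdot(1-(1-u)p)^{m-1}$. Direct integration and integration by parts give
$$\int_0^1(1-(1-u)p)^{m-1}du\le\frac1{mp},\qquad\int_0^1u(1-(1-u)p)^{m-1}du\ge\frac1{mp}-\frac1{m^2p^2}.$$
Using (4) and $\mathbb E\gamma^2\le p$, we get
$$\frac{\mathbb E\gamma^2}p-\frac1{mp}\le\mathbb EA_0\le\frac{\mathbb E\gamma^2}p.$$

*The loss.* It remains to bound $\mathbb EA_1$. If $mp\le2$, then $A_1\le2\le4/(mp)$, so assume $mp>2$.

Let $S=\sum_s\mu_s$. Then $F\le e^{-(1-u)S}$ and $F_s\le e\cdot e^{-(1-u)S}$. Also $v_s-\mu_s=(1-u)\mu_sv_s$, so (4) gives
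$$uF\|v-\mu\|^2\le eS(1-u)^2e^{-(1-u)S}.$$
Now use $\|(\mathrm{Id}-M)v\|^2\le2\|(\mathrm{Id}-M)\mu\|^2+2\|v-\mu\|^2$ and $\sum_sM_{ss}\le k$. Integrating yields, for $S>0$,
$$A_1\le\frac{2\|(\mathrm{Id}-M)\mu\|^2}S+\frac{4e}{S^2}+\frac{ek}S.$$
Apply this bound when $S\ge mp/2\ge1$. By Chebyshev's inequality, the complementary event has probability at most $4/(mp)$, and on it $A_1\le2$. ∎

### B.2 Find the subspace

**Lemma B.2.** The projection $M$ in Mechanism 2 always has rank less than $k$. Suppose the rational peers are truthful, and let $\mu^x=(\gamma_{i,x}(Y_s))_{s\in[m]}$. With probability at least $1-e^{-m}$,
$$\|(\mathrm{Id}-M)\mu^x\|^2\le7\lambda\Lambda/h\quad\text{for every }x.$$

*Proof.* The rank bound is the stopping rule. Condition on $\mathbf Y$, and let $H_0$ be the set of the $h$ rational peers. For $j\in H_0$, write $Z_j=U_j+E_j$, where $U_j(s,x)=\gamma_{j,x}(Y_s)$. For $H\subseteq H_0$, let $Z_H,U_H,E_H$ denote the horizontal concatenations over $j\in H$.

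*Step 1: the noise is small.* Fix unit vectors $v\in\mathbb R^m$ and $b=(b_j)_{j\in H_0}\in\mathbb R^{hC}$. Then $v^\top E_{H_0}b$ is a sum of independent centered terms indexed by $(j,s)$. Each term ranges over an interval of length at most $\sqrt2\,|v_s|\|b_j\|$. Hoeffding's inequality gives $\Pr[v^\top E_{H_0}b>r]\le e^{-r^2}$.

The unit sphere of $\mathbb R^l$ has a $1/4$-net of size at most $9^l$. An operator norm is at most twice the maximum of the bilinear form over two such nets [18, Ch. 4]. Take $r=2\sqrt{m+hC}$ and apply a union bound. Except with probability $(9e^{-4})^{m+hC}\le e^{-m}$,
$$\|E_{H_0}\|^2\le16(m+hC)=\beta\lambda/8.$$
Assume this from now on.

*Step 2: most rational weight survives.* In any round, let $G_0=\sum_{j\in H_0}w_jZ_jZ_j^\top\preceq G$. The columns of $U_{H_0}$ span a space of dimension at most $d$. On unit vectors orthogonal to that space, the quadratic form of $G_0$ is at most $\beta\lambda/8$. So at most $d$ eigenvalues of $G_0$ exceed $\beta\lambda/8$.

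Split $G_0=G_1+G_2$ spectrally, with $\operatorname{rank}G_1\le d$, $0\preceq G_1\preceq G$, and $0\preceq G_2\preceq(\beta\lambda/8)\mathrm{Id}$. The matrix $K^{1/2}GK^{1/2}$ is a projection of rank $k$. Thus $K^{1/2}G_1K^{1/2}$ has norm at most one and rank at most $d$. Since $\operatorname{tr}K\le k/\lambda$,
$$\sum_{j\in H_0}w_j\ell_j=\operatorname{tr}(KG_0)\le d+\frac{\beta k}8\le\frac{\beta k}4,\qquad\sum_{j\ne i}w_j\ell_j=\operatorname{tr}(KG)=k.$$

Rational peers therefore supply at most a $\beta/4$ share of the weight removed in each round. In total they lose at most $\beta(n-1)/4=h/4$. At termination, the set $H=\{j\in H_0:w_j\ge1/2\}$ has size at least $h/2$.

*Step 3: the survivors represent agent $i$.* Redundancy gives $\mu^x=U_Hc=Z_Hc-E_Hc$ with $\|c\|^2\le2\Lambda/h$. Since $Z_HZ_H^\top\preceq2G$, the definition of $M$ gives $\|(\mathrm{Id}-M)Z_H\|^2\le2\lambda$. Hence
$$\|(\mathrm{Id}-M)\mu^x\|^2\le\big(\sqrt{2\lambda}+\sqrt{\lambda/8}\big)^2\,\frac{2\Lambda}h\le\frac{7\lambda\Lambda}h.\qquad∎$$

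### B.3 Proof of Theorem 6.2

The projection $M$ depends only on the peers' reports. Given $\mathbf Y$, these are independent of agent $i$'s reports. Lemma B.1 therefore applies to each $z^x$, with $\gamma(y)=\Pr[\sigma_i(X_i)=x\mid Y=y]$. Reports of probability zero contribute nothing.

Summing $\mathbb E\gamma^2/p$ over the other reports gives $1+\chi^2(\sigma_i(X_i);Y)$. Thus $u_i(\sigma_{\mathcal R},\sigma_{\mathcal A})\le I_i(\sigma_i)$ for all strategies.

Under truth-telling, Lemma B.2 and $\|\mu^x\|^2\le m$ give $\mathbb E\|(\mathrm{Id}-M)\mu^x\|^2\le7\lambda\Lambda/h+1$. Lemma B.1 then gives
$$I_i(\tau)-u_i(\tau_{\mathcal R},\sigma_{\mathcal A})=O\!\left(\frac{k+\lambda\Lambda/h}{m\,p_{\min}}\right).$$
Substituting $k$ and $\lambda$ completes the proof. ∎

## C PROOF OF THEOREM 7.1

We use condition 2 only in the following form.

**(∗)** Fix $P\in\mathcal P$ and $\mathcal A\not\ni i$, and let the rational agents be truthful. Any two attacks give agent $i$ expected payments within $\epsilon$ of each other.

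On each task, draw a uniform sign $Y$. Given $Y$, draw independent signs $Y'$ and $X_i$ with means $Y/2$ and $\theta Y$. Put $\omega=(Y,Y',X_i)$.

A peer *follows* a function $f$ if, given $\omega$, her signal is an independent sign with mean $f(\omega)$. Let $P[f]$ be the prior in which all peers follow $f$. With $f_0=\theta Y$ and $f_1=\theta Y'/2$, we have
$$P[f_0]=P_\theta,\qquad P[f_1]=P_{\theta/2}.$$

### C.1 Heterogeneous priors: part (a)

Split the peers into at most $\lceil1/\alpha\rceil$ blocks of size at most $t$. In hybrid $l$, the first $l$ blocks follow $f_1$ and the others follow $f_0$.

Choose $\mathcal A$ to contain block $l$. Modify hybrid $l-1$ so that two members of $\mathcal A$ observe $Y$ and $Y'$ exactly. The result is a DS prior with label $(Y,Y')$. It is informative because $\mathbb E[YY']=1/2$.

Under this prior, the adversary can generate either hybrid $l-1$ or hybrid $l$. By (∗), their payments differ by at most $\epsilon$. Summing over $l$ proves (a).

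### C.2 The threshold: part (b)

A prior can reveal $\omega$ to the adversary without changing any pairwise distribution.

**Lemma C.1.** Let $|f|\le1/3$, and let $\mathcal A$ be a set of at least 15 peers. One can modify the signals of $\mathcal A$ in $P[f]$ so that they determine $\omega$, while preserving every pairwise signal distribution.

*Proof.* Assign five members of $\mathcal A$ to each of the three signs in $\omega$. Given $\omega$, the group assigned a sign $b$ independently draws its signals from $\{x\in\{\pm1\}^5:\prod_jx_j=b\}$, with probabilities
$$\frac1{16}\Big(1+f\sum_jx_j+f^2\sum_{j<l}x_jx_l\Big)=\frac{(1+f\sum_jx_j)^2+1-5f^2}{32}\ge0.$$
The multilinear monomials of degree at most two are orthonormal under the uniform measure on this set. So these probabilities sum to one, each $x_j$ has mean $f$, and each $x_jx_l$ has mean $f^2$. Given $\omega$, every pair of peers therefore has its original distribution. The product of the group's signals reveals $b$. ∎

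Suppose $2t\ge n-1$, and split the peers into sets $S_0,S_1$ of size at most $t$. Let $D$ be the distribution in which $S_0$ follows $f_0$ and $S_1$ follows $f_1$.

Apply Lemma C.1 to $P[f_0]$ with $\mathcal A\supseteq S_1$. The resulting prior is informative and symmetric, and its adversary can generate both $P[f_0]$ and $D$. Likewise, starting from $P[f_1]$ with $\mathcal A\supseteq S_0$, the adversary can generate both $P[f_1]$ and $D$. Two uses of (∗) give $\Delta\le2\epsilon$.

### C.3 Two simulation lemmas

A *row* is one agent's vector of $m$ signals or reports. Put $\epsilon'=\epsilon+4\eta$ and $T=\lceil12\sqrt m/\alpha\rceil\le13\sqrt m/\alpha$.

Fix a random variable $\Omega$, jointly distributed with agent $i$'s row. For a family $\nu=(\nu_\Omega)$ of row distributions, let $W(\nu)$ be her expected payment in the following experiment. She is truthful and, given $\Omega$ and her row, all the peers' rows are i.i.d. from $\nu_\Omega$.

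**Lemma C.2.** Suppose that for every $\mathcal A\not\ni i$, some prior in $\mathcal P$ realizes the fixed joint law of $\Omega$ and agent $i$'s row with two further properties:

- given these variables, the rows of the peers outside $\mathcal A$ are i.i.d. from $\mu_\Omega$;
- the adversary can recover $\Omega$ from its signals and coins, except with probability $\eta_0\le me^{-t\theta^2/8}$.

If $\nu,\nu'\ge(1-\alpha/2)\mu$ pointwise, then $|W(\nu)-W(\nu')|\le\epsilon'$.

*Proof.* Write $\nu=(1-\alpha/2)\mu+(\alpha/2)\pi$ and $\nu'=(1-\alpha/2)\mu+(\alpha/2)\pi'$. In both experiments, mark each peer independently with probability $\alpha/2$. Unmarked peers draw from $\mu$, and marked peers draw from $\pi$ or $\pi'$. By the Chernoff bound, more than $t$ peers are marked with probability at most $e^{-t/6}$.

Condition on a marked set of size at most $t$, and extend it to a set $\mathcal A$ of $t$ peers. The adversary can generate either conditional experiment up to total variation distance $\eta_0$. By (∗), and since payments lie in $[-1,1]$, the conditional payments differ by at most $\epsilon+4\eta_0$. Averaging over the marked set proves the claim. ∎

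**Lemma C.3.** Let $\mu^r$ be product distributions on $\{\pm1\}^m$, indexed by $r$ in a closed interval of length at most $1/T$. Suppose their coordinate means lie in $[-1/3,1/3]$ and have continuous derivatives in $r$ bounded by 2. Then there is one distribution $\nu$ with $\nu\ge(1-\alpha/4)\mu^r$ throughout the interval.

*Proof.* The Fisher information is at most $4m/(1-1/9)\le9m$. By Cauchy–Schwarz, $\|\partial_r\mu^r\|_1\le3\sqrt m$. Thus
$$\sum_x\max_r\mu^r(x)\le1+\int\|\partial_r\mu^r\|_1\,dr\le1+\alpha/4.$$
Take $\nu(x)$ proportional to $\max_r\mu^r(x)$, which is Shtarkov's normalized maximum likelihood distribution. ∎

### C.4 Symmetric priors: part (c)

For $r\in[0,1]$, define
$$f_r=c_r\big((1-r)Y+rY'\big),\qquad c_r=\frac{\theta(1-r/2)}{1-r+r^2}.$$
This agrees with the earlier $f_0$ and $f_1$. We have $\mathbb Ef_r=0$ and
$$\mathbb E[f_rX_i]=\mathbb Ef_r^2=\frac{\theta^2(1-r/2)^2}{1-r+r^2}\ge\frac{\theta^2}4.$$
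Hence every $P[f_r]$ is symmetric and informative. Since $1-r+r^2\ge3/4$, we also have $|f_r|\le4\theta/3\le1/3$ and $|\partial_rf_r|\le|c_r'|+2c_r\le6\theta\le2$.

Let $\Omega=(\omega_1,\dots,\omega_m)$, and let $\mu^r_\Omega$ be the row distribution of a peer who follows $f_r$. Then $W(\mu^r)=V(P[f_r])$. By Lemma C.1, each $\mu^r$ satisfies the hypotheses of Lemma C.2.

Divide $[0,1]$ into $T$ equal intervals. On each, Lemma C.3 supplies a distribution $\nu_\Omega$ for every $\Omega$. Lemma C.2 gives $|W(\mu^r)-W(\nu)|\le\epsilon'$ at both endpoints. Summing over the intervals gives $\Delta\le2T\epsilon'$, which proves (c).

### C.5 Symmetric Dawid and Skene priors: part (d)

Let $\mu^r_y$ be the row distribution under $P_r$ given the label vector $y$. For $r\ge\theta/2$, majority vote over the adversary's $t$ signals recovers all $m$ labels except with probability $me^{-t\theta^2/8}$. So Lemma C.2 applies, with $\Omega$ consisting of the label vector $\mathbf Y$ and a private coin of the adversary.

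Divide $[\theta/2,\theta]$ into $T$ equal intervals, and fix one, $[r_0,r_1]$. Lemma C.3 gives distributions $\nu_y\ge(1-\alpha/4)\mu_y^r$ throughout it.

Let $\Phi(b_1,\dots,b_m)$ be agent $i$'s expected payment in the following experiment. The vector $\mathbf Y$ is uniform. Given $\mathbf Y$, the peers' rows are i.i.d. from $\nu_{\mathbf Y}$, and her reports are independent signs with means $b_sY_s$. Write $\phi(r)=\Phi(r,\dots,r)$. Lemma C.2 gives
$$|\phi(r)-V(P_r)|\le\epsilon'\qquad\text{for }r\in[r_0,r_1].\tag{5}$$

Let $\phi_s(r)$ be the value of $\Phi$ with $b_s=0$ and all other arguments equal to $r$. Since $\Phi$ is affine in each argument,
$$r\phi'(r)=\sum_{s=1}^m\big(\phi(r)-\phi_s(r)\big).\tag{6}$$

To bound one summand, obtain $\tilde{\mathbf Y}$ from $\mathbf Y$ by replacing coordinate $s$ with the adversary's coin. Since $r\le\alpha/8$,
$$\nu_{\tilde{\mathbf Y}}\ge\Big(1-\frac\alpha4\Big)\frac{1-r}{1+r}\,\mu^r_{\mathbf Y}\ge\Big(1-\frac\alpha2\Big)\mu^r_{\mathbf Y}.$$
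The vector $\tilde{\mathbf Y}$ is uniform. Given it, agent $i$'s truthful reports under $P_r$ are independent, with mean zero on task $s$ and mean $r\tilde Y_{s'}$ on every other task $s'$. So when the peers draw from $\nu_{\tilde{\mathbf Y}}$, her expected payment is exactly $\phi_s(r)$. Lemma C.2 gives $|\phi(r)-\phi_s(r)|\le\epsilon'$.

By (6), $|\phi'(r)|\le m\epsilon'/r$. Together with (5), this yields
$$|V(P_{r_1})-V(P_{r_0})|\le\big(2+m\ln(r_1/r_0)\big)\epsilon'.$$
Summing over the intervals gives $\Delta\le(2T+m\ln2)\epsilon'\le(m+26\sqrt m/\alpha)\epsilon'$, which proves (d). ∎
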